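\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Prescribing the central subspaces of halfspace and simplicial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central subspace of a distribution on $\R^m$ is the kernel of a projection that minimizes the integral of a data depth. Under elliptical symmetry it is a principal subspace. To see how much structure remains in general, we study which functions on the Grassmannian occur as the criterion, for distributions with a finite moment of order $m$. Up to an additive constant, a smooth function occurs for simplicial depth if and only if it lies in the range of the cosine transform. The same holds for halfspace depth among centrally symmetric distributions with convex quantiles. Such functions can be prescribed exactly and simultaneously for all dimensions and both depths, by a symmetric unimodal density that after rescaling is arbitrarily close to a spherical $t$ density. Hence every nonempty closed set of lines, or of hyperplanes, is a set of central subspaces, central subspaces of different dimensions can be unrelated, and there are non-elliptical distributions for which all subspaces are central. Without the shape assumption, the halfspace criterion approximates every continuous function, up to an additive constant. We also exhibit structure that halfspace dimension selection with a fixed number of subsamples misses at every sample size.
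\end{abstract}

\section{Introduction}

Data depths, such as the halfspace depth of Tukey (1975) and the simplicial depth of Liu (1990), measure how central a point is for a distribution. The Lebesgue integral of a depth is a measure of dispersion (Romanazzi, 2009). Francisci and Agostinelli (2026) minimize this integral over the $q$-dimensional projections of a distribution on $\R^m$, and call the kernel of an optimal projection a central subspace. For elliptical distributions they prove that central subspaces are those of principal component analysis (PCA). In that case they can be chosen nested, they do not depend on the depth, and they can also be found by maximizing dispersion. To select the dimension, these authors test whether the central lines of subsamples are uniformly distributed, and read uniformity as a sign that no structure is left.

We show that none of these links survives in a neighborhood of the elliptical model, even among smooth, symmetric and unimodal densities. Call the criterion, as a function of the subspace, the dispersion profile. A distribution has $2(m-1)$ profiles, one for each dimension and depth. Our main result prescribes all of them at once, together with the covariance matrix, exactly up to additive constants. The only requirement is that each prescribed function be the cosine transform of a smooth function. For lines and hyperplanes this allows every smooth function. The requirement is necessary for smooth simplicial profiles, and for smooth halfspace profiles of symmetric distributions with convex quantiles. For general distributions the two depths behave differently: halfspace profiles are dense, modulo constants, among all continuous functions.

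The closest earlier example is a planar normal mixture of Francisci and Agostinelli (2026), for which minimization and maximization disagree. Related questions have a long history for convex bodies. A symmetric body with one constant projection function is a ball, by Aleksandrov's theorem, and Nakajima's problem concerns bodies with two constant projection functions (Howard and Hug, 2006). For the uniform distribution on a convex body and $q=1$, constancy of the halfspace profile is Ulam's floating body condition at density $1/2$; see Ryabogin (2022). The range of the cosine transform was studied by Goodey and Howard (1990) and determined by Alesker and Bernstein (2004), and Faifman (2022) proved a support theorem for it. For $q=1$ alone, prescribing a halfspace profile comes down to the classical inversion of this transform on the sphere. For $q\ge2$ the profile is nonlinear in the distribution, and the task is to cancel the nonlinear terms exactly. We do so with the embedding theorem of Nash (1956).

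Section \ref{sec:profiles} sets the notation. Section \ref{sec:results} describes the possible profiles and central subspaces. Section \ref{sec:selection} turns to samples and the choice of the dimension, and Section \ref{sec:remarks} lists what remains open. The longer proofs are in the Supplemental Material.

\section{Dispersion profiles and the cosine transform}
\label{sec:profiles}

Throughout, $m\ge2$, $1\le q\le m-1$, and $X\sim P$ is a random vector in $\R^m$ with $\E\norm X^m<\infty$. Let $\Gr_q$ be the Grassmannian of $q$-dimensional linear subspaces. For $S\in\Gr_q$, let $\Pi_S$ be the orthogonal projection onto $S$ and $P_S$ the law of $\Pi_SX$. For $u\in\Sph$ write $H_{u,t}=\{x:\langle u,x\rangle\ge t\}$. The halfspace depth of $y\in S$ is
\[
d_H(y,P_S)=\inf_{u\in S\cap\Sph}P(H_{u,\langle u,y\rangle}).
\]
The simplicial depth $d_\Delta(y,P_S)$ is the probability that $y$ lies in the convex hull of $q+1$ independent points with law $P_S$.

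\begin{definition}[Dispersion profile]
For $L\in\{H,\Delta\}$, the profile of $P$ in dimension $q$ is
\[
\phi_q^L(S,P)=\int_S d_L(y,P_S)\,dy,\qquad S\in\Gr_q.
\]
If $S$ minimizes it, then $S^\perp$ is a \textbf{central subspace} of dimension $p=m-q$.
\end{definition}

Both depths are at most $(q+1)\mathbb P(\norm X\ge\norm y)$, so the profiles are finite. Let $Q_\alpha(u)=\max\{t:P(H_{u,t})\ge\alpha\}$ be the upper $\alpha$-quantile of $\langle u,X\rangle$.

\begin{definition}[Convex quantiles]
$P$ is \textbf{symmetric with convex quantiles} if it has an even density and, for each $0<\alpha<1/2$, $Q_\alpha$ is the support function of a convex body $K_\alpha$.
\end{definition}

Centered elliptical densities and even log-concave densities have this property (Meyer and Reisner, 1991; Bobkov, 2010).

For $S,S'\in\Gr_q$, let $|\cos(S,S')|$ be the factor by which $\Pi_S$ multiplies volumes in $S'$. The cosine transform of a finite signed measure $\lambda$ on $\Gr_q$ is $S\mapsto\int|\cos(S,S')|\,d\lambda(S')$. Let $\Ran_q$ be the space of cosine transforms of measures with a $C^\infty$ density, and $\overline{\Ran}_q$ its uniform closure. The space $\Ran_q$ contains the constants. By smoothing, $\overline\Ran_q$ contains the cosine transforms of all finite signed measures. We use three known facts.
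\begin{enumerate}
\item[(C1)] If $q\in\{1,m-1\}$, then $\Ran_q=C^\infty(\Gr_q)$.
\item[(C2)] For every $q$, $\overline\Ran_q\cap C^\infty(\Gr_q)=\Ran_q$.
\item[(C3)] Let $2\le q\le m-2$ and $F\in\Gr_{m-q}$. A function in $\Ran_q$ that vanishes on a neighborhood of $\Xi_F=\{S:S\cap F\ne\{0\}\}$ is zero.
\end{enumerate}
The first two are contained in Theorem 1.2 of Alesker and Bernstein (2004), and the third in Theorem B of Faifman (2022).

\section{Possible profiles and central subspaces}
\label{sec:results}

\subsection{Exact prescription of the profiles}

Fix $\nu>m$. Let $P_0$ be the spherical $t$ distribution whose density $g_0$ is proportional to $(1+\norm x^2)^{-(m+\nu)/2}$.

\begin{theorem}\label{thm:exact}
Let $f_q^L\in\Ran_q$ for $1\le q\le m-1$ and $L\in\{H,\Delta\}$, and let $A$ be a symmetric $m\times m$ matrix. There is a constant $C$ such that, for all sufficiently small $\tau>0$, some distribution $P_\tau$ has the following properties.
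\begin{enumerate}
\item[(i)] $P_\tau$ is symmetric with convex quantiles and is not elliptical. Its density $g_\tau$ is $C^\infty$, $|g_\tau/g_0-1|\le C\tau$, and $g_\tau^{-1/(m+\nu)}$ is convex.
\item[(ii)] For all $q$ and $L$ there is a constant $c_q^L(\tau)$ such that
\[
\phi_q^L(S,P_\tau)=c_q^L(\tau)+\tau^qf_q^L(S)\qquad\text{for all }S\in\Gr_q.
\]
\item[(iii)] The covariance matrix of $P_\tau$ is $c(\tau)I+\tau^2A$ for some constant $c(\tau)$.
\end{enumerate}
\end{theorem}

If $X\sim P_\tau$, then the profiles of $X/\tau$ are exactly the functions $f_q^L$ plus constants. The next result shows that $\Ran_q$ cannot be enlarged by any smooth function.

\begin{theorem}\label{thm:necessary}
Let $\E\norm X^m<\infty$. Then $\phi_q^\Delta(\cdot,P)\in\overline\Ran_q$. If $P$ is symmetric with convex quantiles, then also $\phi_q^H(\cdot,P)\in\overline\Ran_q$.
\end{theorem}

Together with (C2), the two theorems give a characterization.

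\begin{corollary}
For $f\in C^\infty(\Gr_q)$ the following are equivalent, where distributions have a finite moment of order $m$:
\begin{enumerate}
\item[(a)] $f\in\Ran_q$;
\item[(b)] $f$ plus some constant is a simplicial profile;
\item[(c)] $f$ plus some constant is the halfspace profile of a symmetric distribution with convex quantiles.
\end{enumerate}
\end{corollary}

\subsection{Sets of central subspaces}

\begin{corollary}\label{cor:sets}
\begin{enumerate}
\item[(a)] For each $q$ and $L$ choose a nonempty closed set $C_q^L\subset\Gr_q$. If $2\le q\le m-2$, assume that it is at most countable or equal to $\Gr_q$. Then one distribution as in Theorem \ref{thm:exact}(i), with any prescribed principal axes, has $C_q^L$ as the set of minimizers of $\phi_q^L$ for all $q$ and $L$. For any of the pairs $(q,L)$, the maximizers may be prescribed instead.
\item[(b)] Let $2\le q\le m-2$ and let $\phi$ be a profile covered by Theorem \ref{thm:necessary}. If its set of minimizers contains a neighborhood of some $\Xi_F$, then $\phi$ is constant. In particular, (a) fails for arbitrary closed sets in these dimensions.
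\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Theorem \ref{thm:exact}, it suffices to find a nonnegative $f\in\Ran_q$ with zero set $C_q^L$; for maximizers we use $-f$. Every closed subset of a manifold is the zero set of a nonnegative smooth function. This settles $q\in\{1,m-1\}$ by (C1), and $f=0$ settles $C_q^L=\Gr_q$.

Let $C_q^L$ be at most countable. Take an even smooth $w\ge0$ on $\Sph$ whose zero set is the union of the unit spheres of its members, and put $f(S)=\int_{S\cap\Sph}w$. Then $f\in\Ran_q$ by Lemma \ref{lem:tensor}(a) below. Since $S$ is not a countable union of proper subspaces, $f(S)=0$ only for $S\in C_q^L$.

(b) Average $\phi-\min\phi$ over small rotations with a smooth weight. The result belongs to $\Ran_q$ by (C2), and vanishes near $\Xi_F$. By (C3) it is zero. As $\phi-\min\phi$ is continuous and nonnegative, it is zero too.
\end{proof}

\begin{example}[Unrelated central subspaces]
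Take each $C_q^L$ to be a single point. All $2(m-1)$ central subspaces are then unique and can be placed at will, independently of each other and of PCA. When $p\ne q$, the minimizer of $\phi_q^L$ and the maximizer of $\phi_p^L$ can likewise be placed independently.
\end{example}

\begin{example}[No preferred subspace]
Take all $f_q^L=0$ and $A=0$. Every proper nonzero subspace is central for $P_\tau$, for both depths, although $P_\tau$ is not spherical. Consider a nonsingular affine image of $P_\tau$, with covariance matrix $\Sigma$. By affine invariance of the depths, each of its profiles is a multiple of $\det(B\Sigma B^\top)^{1/2}$, where the rows of $B$ are an orthonormal basis of $S$. Thus agreement with PCA in all dimensions, for both depths and all affine images, does not imply elliptical symmetry.
\end{example}

\subsection{Halfspace depth without a shape assumption}

By (C2) and (C3), $\overline\Ran_q$ is a proper subspace of $C(\Gr_q)$ when $2\le q\le m-2$. Simplicial profiles never leave it. Halfspace profiles can.

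\begin{theorem}\label{thm:dense}
For every $q$, every continuous $f:\Gr_q\to\R$ and every $\varepsilon>0$, there are a constant $c$ and a distribution $P$, with a smooth density bounded by a multiple of $g_0$, such that
\[
\sup_{S\in\Gr_q}|\phi_q^H(S,P)-c-f(S)|<\varepsilon.
\]
\end{theorem}

Here $P$ is not required to be symmetric, and the conclusion is approximate and concerns one dimension at a time.

\section{Selection of the subspace dimension}
\label{sec:selection}

The selection rule of Francisci and Agostinelli (2026) starts from the central lines of $k$ subsamples, and returns $p=0$ if a test does not reject their uniformity. A constant profile does not by itself make sample minimizers uniform. For the distributions above, however, they stay close to those of spherical data at every sample size.

Let $\hat P_n$ be an empirical measure. Its halfspace profile is continuous (Section \ref{sm:sample}), and we select a minimizer by any fixed measurable rule.

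\begin{theorem}\label{thm:sample}
In Theorem \ref{thm:exact}, let $\nu>2m$ and suppose that $f_q^H=0$ for some $q$. For every $\varepsilon>0$ and all sufficiently small $\tau$, there is a coupling $(X,X')$ of $P_\tau$ and $P_0$ with the following property. If $\hat S_n,\hat S_n'\in\Gr_q$ minimize the empirical halfspace profiles of the two components of $n$ independent copies of $(X,X')$, then
\[
\sup_{n\ge1}\ \mathbb P\bigl(\norm{\Pi_{\hat S_n}-\Pi_{\hat S_n'}}>\varepsilon\bigr)\le\varepsilon.
\]
\end{theorem}

\begin{example}[Structure missed by central lines]
Let $m\ge3$ and $\nu>2m$. Take $f_{m-1}^H=0$, and let $f_q^H$ have a unique minimizer for each $q\le m-2$. Then $P_\tau$ has a unique halfspace central subspace in every dimension $2\le p\le m-1$.

Fix $k$, and draw $k$ subsamples of distinct observations, independently of the data. With probability at least $1-k\varepsilon$, all $k$ central lines are within $\varepsilon$ of those of the coupled spherical sample. This holds for every sample size and every subsample size. A fixed continuous function of the $k$ lines, such as Bingham's statistic, therefore has nearly the same law under $P_\tau$ as under spherical symmetry, however many observations are available.
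\end{example}

\section{Concluding remarks}
\label{sec:remarks}

Arbitrarily close to a spherical $t$ distribution, the central subspaces of one dimension impose no restriction on those of another, on those of the other depth, or on PCA. The examples concern the position of the optimal subspaces. The differences in dispersion that single them out are small, of relative order $\tau^q$.

Three questions are left open. The distributions of Theorem \ref{thm:exact} have any prescribed finite number of moments, but we do not know whether they can be log-concave. For $2\le q\le m-2$, we do not know whether every nonempty closed set is exactly the set of minimizers of some halfspace profile. Finally, Theorem \ref{thm:sample} does not cover a number of subsamples that grows with $n$.

\newpage
\appendix
\noindent\textbf{\Large Supplemental material}

\section{Introduction}

Section \ref{sm:mixed} expresses profiles through mixed volumes and proves Theorem \ref{thm:necessary}. Sections \ref{sm:construction}, \ref{sm:dense} and \ref{sm:sample} prove Theorems \ref{thm:exact}, \ref{thm:dense} and \ref{thm:sample}, respectively. We write $\bar g_0$ for the common density of the one-dimensional marginals of $P_0$, which is proportional to $(1+t^2)^{-(1+\nu)/2}$, and $\bar F(t)=\int_t^\infty\bar g_0$.

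\section{Profiles and mixed volumes}
\label{sm:mixed}

\begin{lemma}\label{lem:formula}
Let $P$ be symmetric with convex quantiles, and let $\tilde K_\alpha$ have support function $\int_0^\alpha Q_\beta\,d\beta$. Then
\[
\phi_q^H(S,P)=\int_0^{1/2}\vol_q(\Pi_SK_\alpha)\,d\alpha,\qquad
\phi_q^\Delta(S,P)=2(q+1)\int_0^{1/2}\vol_q(\Pi_S\tilde K_\alpha)\,d\alpha.
\]
\end{lemma}

\begin{proof}
The halfspace depth is at most $1/2$. Its upper level set at $\alpha<1/2$ consists of the $y\in S$ with $\langle u,y\rangle\le Q_\alpha(u)$ for all unit $u\in S$, and so equals $\Pi_SK_\alpha$. This gives the first formula.

Let $Y_0,\dots,Y_q$ be independent with law $P_S$. By Fubini's theorem, $\phi_q^\Delta(S,P)$ is the expected volume of their simplex, that is, $\E|\det((1,Y_i)_{i=0}^q)|/q!$. The same expectation divided by $(q+1)!$ is the volume of the lift zonoid
\[
\{\E[w(Y_0)(1,Y_0)]:0\le w\le1\}
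\]
(Vitale, 1991; Mosler, 2002). The slice of this set at first coordinate $\alpha$ has support function $\int_0^\alpha Q_\beta\,d\beta$ on $S$. By symmetry, the slices at $\alpha$ and $1-\alpha$ coincide.
\end{proof}

Let $\mathcal E$ be the space of even $C^\infty$ functions on $\Sph$. For $h\in\mathcal E$ put $D^2h=\nabla^2h+hI$, where $\nabla^2$ is the spherical Hessian. At $u$, this is the Hessian on $u^\perp$ of the $1$-homogeneous extension of $h$. Define
\begin{equation}\label{eq:mixed}
V_S(h_1,\dots,h_q)=\frac1q\int_{S\cap\Sph}h_1\,\mathrm D(D^2h_2,\dots,D^2h_q)\,du.
\end{equation}
Here $\mathrm D$ is the mixed discriminant of the restrictions to $S\cap u^\perp$, normalized by $\mathrm D(M,\dots,M)=\det M$. For $q=1$, $\mathrm D=1$ and $du$ is counting measure.

We recall the following from Schneider (2014, Section 5.3). The form $V_S$ is symmetric and multilinear, and $V_S(h,\dots,h)=\vol_q(\Pi_SK)$ if $h$ is the support function of $K$. If $h_i(u)=\int_{\Sph}|\langle u,v\rangle|\rho_i(v)\,dv$ with $\rho_i\in\mathcal E$, then
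\begin{equation}\label{eq:zonoid}
V_S(h_1,\dots,h_q)=\frac{2^q}{q!}\int_{(\Sph)^q}|\cos(S,\spn v)|\,[v]\prod_{i=1}^q\rho_i(v_i)\,dv,
\end{equation}
where $[v]$ is the volume of the parallelepiped spanned by $v=(v_1,\dots,v_q)$.

Let $\Sym^k\mathcal E$ be the space of finite sums of symmetric tensors $h_1\odot\dots\odot h_k$. We regard $V_S$ as a linear form on $\Sym^q\mathcal E$. Let $\omega:\Sym^k\mathcal E\to\mathcal E$ be pointwise multiplication, $\omega(h_1\odot\dots\odot h_k)=h_1\cdots h_k$.

Part (a) of the next lemma is a version, for projection functions, of a theorem of Knoerr (2023), and we follow his argument.

\begin{lemma}\label{lem:tensor}
\begin{enumerate}
\item[(a)] A function $f$ belongs to $\Ran_q$ if and only if $f(S)=V_S(T)$ for some $T\in\Sym^q\mathcal E$.
\item[(b)] If $q\ge2$, then $T$ can be chosen so that $\omega(T)$ is any given element of $\mathcal E$.
\end{enumerate}
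\end{lemma}

\begin{proof}
(a) By (C1), every $h_i\in\mathcal E$ has the form required in \eqref{eq:zonoid}. Hence $S\mapsto V_S(T)$ is the cosine transform of a finite signed measure. It is smooth by \eqref{eq:mixed}, so it lies in $\Ran_q$ by (C2).

Conversely, let $f$ be the cosine transform of a smooth function $\varphi$. Take a smooth $\chi\ge0$ that vanishes on $[0,1/2]$ and has $\chi(1)>0$. In \eqref{eq:zonoid}, replace $\prod\rho_i(v_i)$ by $\varphi(\spn v)\chi([v])$. By rotation invariance, the result is a positive multiple of $f$. This kernel is smooth and even in each variable. Expanding it in products of spherical harmonics gives
\[
f(S)=\sum_{n=1}^\infty V_S(h_{n1},\dots,h_{nq}),\qquad \sum_n\prod_i\norm{h_{ni}}_{C^k}<\infty\ \text{ for all }k.
\]
Let $\xi_a$ run through the $m^2$ functions $u_iu_j$. If $M$ is symmetric and $Mu=0$, then $x^\top Mx/\norm x$ has Hessian $2M$ at $u$. So the forms $D^2\xi_a(u)$ span the symmetric forms on $u^\perp$, for every $u$. Taking coefficients of least Euclidean norm, we get
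\[
D^2h=\sum_ac_a[h]\,D^2\xi_a,\qquad c_a[h]\in\mathcal E,\quad \norm{c_a[h]}_{C^k}\le C_k\norm h_{C^{k+2}}.
\]
Substitution in \eqref{eq:mixed} yields the finite sum $f(S)=\sum_{a_2,\dots,a_q}V_S(w_{a_2\dots a_q},\xi_{a_2},\dots,\xi_{a_q})$, where
\[
w_{a_2\dots a_q}=\sum_nh_{n1}\prod_{i=2}^qc_{a_i}[h_{ni}]\in\mathcal E.
\]

(b) We have $\sum_a\xi_a^2=1$, and $\sum_ad\xi_a^2$ is twice the round metric. Differentiating the first identity twice gives $\sum_a\xi_a\nabla^2\xi_a=-2I$, so $\sum_a\xi_aD^2\xi_a=-I$. For $w\in\mathcal E$ put
\[
T_w=\tfrac12\Bigl(w\odot1+\sum_a(w\xi_a)\odot\xi_a\Bigr)\odot1^{\odot(q-2)}.
\]
Then $\omega(T_w)=w$, and $V_S(T_w)=0$ for all $S$ by \eqref{eq:mixed}. Add a suitable $T_w$ to $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
Let $X_0,\dots,X_q$ be independent with law $P$, and $v_i=X_i-X_0$. Then
\[
\phi_q^\Delta(S,P)=\frac1{q!}\,\E\bigl(|\cos(S,\spn v)|\,[v]\bigr),
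\]
which is the cosine transform of a finite measure.

Now let $P$ be symmetric with convex quantiles. Approximating $K_\alpha$ by symmetric bodies with smooth support functions, Lemma \ref{lem:tensor} shows that $S\mapsto\vol_q(\Pi_SK_\alpha)$ lies in $\overline\Ran_q$. The body $K_\alpha$ is contained in the centered ball whose radius is the upper $\alpha$-quantile of $\norm X$. So the supremum norms of these functions are integrable in $\alpha$, and their integral lies in the closed subspace $\overline\Ran_q$. Apply Lemma \ref{lem:formula}.
\end{proof}

\section{Construction of the distributions}
\label{sm:construction}

Let $r(\alpha)=\bar F^{-1}(\alpha)$ and $\ell(\alpha)=\int_0^\alpha r$. We look for a distribution with quantiles
\begin{equation}\label{eq:quantiles}
Q_\alpha^\tau=r(\alpha)+\tau\gamma'(\alpha),\qquad0<\alpha<1/2,
\end{equation}
where $\gamma$ is a curve in a finite-dimensional subspace $E\subset\mathcal E$. Fix an integer $J\ge m+\nu+4$. The profiles, and the changes in the marginal moments up to order $J$, are determined by the tensors
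\[
M_{ik}(\gamma)=\int_0^{1/2}r^i\,(\gamma')^{\odot k}\,d\alpha,\qquad
N_{ik}(\gamma)=\int_0^{1/2}\ell^i\,\gamma^{\odot k}\,d\alpha,
\]
for $0\le i\le J$ and $1\le k\le J$. For even $k$ these tensors cannot vanish unless $\gamma$ is trivial. We arrange instead that the unwanted ones contribute only constants.

\begin{definition}[Null tensors]
Let $k\ge2$. A tensor $T\in\Sym^k\mathcal E$ is \textbf{null} if $\omega(T)$ is constant and, for each $q$ with $k\le q\le m-1$, the function $S\mapsto V_S(T\odot1^{\odot(q-k)})$ is constant on $\Gr_q$. For $k=1$, only $0$ is null. The null tensors in $\Sym^kE$ form a subspace $\mathcal Z_k$.
\end{definition}

\subsection{A Gaussian field with null moments}

\begin{lemma}\label{lem:nash}
Every finite subset of $\mathcal E$ lies in a finite-dimensional space $E\subset\mathcal E$ that carries a centered Gaussian vector $G$, with support $E$, such that $\E G^{\odot k}$ is null for all $k$.
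\end{lemma}

\begin{proof}
Let the subset be $\{b_1,\dots,b_n\}$. For a large constant $\Lambda$, put $b_0=(\Lambda-\sum_{i\ge1}b_i^2)^{1/2}$. Let $ds^2$ be the round metric. For large $c$, the form $c\,ds^2-\sum_{i=0}^ndb_i^2$ is a Riemannian metric on the projective space $\Sph/\{\pm1\}$.

By Nash (1956), every compact $C^\infty$ Riemannian manifold has a $C^\infty$ isometric embedding in a Euclidean space. So this metric equals $\sum_jdw_j^2$ for finitely many $w_j\in\mathcal E$. Append the functions $\cos w_j$ and $\sin w_j$ to the list $(b_i)$. The enlarged list satisfies
\begin{equation}\label{eq:isometry}
\sum_ib_i^2=v,\qquad\sum_idb_i^2=c\,ds^2
\end{equation}
for a constant $v>0$. Let $E$ be its span and $G=\sum_iz_ib_i$, with $z_i$ independent standard normal variables. Since $G(u)\sim N(0,v)$ for all $u$, the function $\omega(\E G^{\odot k})$ is constant.

The rest is the computation behind the Gaussian kinematic formula (Adler and Taylor, 2007). Fix $u$ and an orthonormal basis of $u^\perp$. Differentiating \eqref{eq:isometry} gives $\E[G\nabla^2G]=-cI$. Hence $W=\nabla^2G+(c/v)GI$ is independent of $G(u)$, and $D^2G=W+(1-c/v)GI$.

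The map $b=(b_i)$ induces the metric $c\,ds^2$, so $\nabla^2b$ is its second fundamental form. The Gauss equation then gives
\[
\E[W_{ik}W_{jl}-W_{il}W_{jk}]=(c-c^2/v)(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}).
\]
Expand the expectation of a principal minor of $W$ by Wick's formula. For each pairing of the rows, group the permutations that differ by transpositions within pairs. Only the expected $2\times2$ minors above then appear. So the expectation depends only on the order of the minor, and not on $u$ or the basis.

It follows that, for each real $t$, the expectation of $(t+G)\det\bigl((tI+D^2G)|_{S\cap u^\perp}\bigr)$ is the same for all $S\in\Gr_q$ and unit $u\in S$. By \eqref{eq:mixed}, $\E V_S((t+G)^{\odot q})$ does not depend on $S$. Comparing coefficients of $t$ completes the proof.
\end{proof}

\subsection{A curve with prescribed tensors}

\begin{lemma}\label{lem:curve}
Let $E$ be as in Lemma \ref{lem:nash}, containing a nonconstant function. Let $M_{ik}^*,N_{ik}^*\in\Sym^kE$ for $0\le i\le J$, $1\le k\le J$. There is a smooth $\gamma:(0,1/2)\to E$, zero near $0$ and constant near $1/2$, such that
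\[
M_{ik}(\gamma)-M_{ik}^*\in\mathcal Z_k,\qquad N_{ik}(\gamma)-N_{ik}^*\in\mathcal Z_k\qquad\text{for all }i,k.
\]
Moreover, $\gamma'(\alpha)$ is a nonconstant function on $\Sph$ for some $\alpha$.
\end{lemma}

\begin{proof}
Let $\mathcal T=\bigoplus_{k=1}^J\Sym^kE/\mathcal Z_k$, and let $\mu(h)\in\mathcal T$ be the class of $(h^{\odot k})_{k\le J}$.

\emph{Step 1: the convex hull of $\mu(E)$ is $\mathcal T$.} Otherwise some nonzero linear form $(\lambda_k)_k$ on $\mathcal T$ is bounded below on $\mu(E)$. Let $k$ be the largest index with $\lambda_k\ne0$. The polynomial $h\mapsto\lambda_k(h^{\odot k})$ is nonzero, and by scaling it is nonnegative. Its expectation at $G$ is therefore positive, which contradicts $\E G^{\odot k}\in\mathcal Z_k$.

\emph{Step 2: rapid oscillation.} We use the standard relaxation device of control theory. Let $U$ be an open interval with closure in $(0,1/4)$, and let $\theta:\overline U\to\mathcal T$ be continuous. We claim that there are uniformly bounded $\zeta_n\in C_c^\infty(U,E)$ with $\mu(\zeta_n)\to\theta$ weakly in $L^2(U)$.

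By Step 1, the range of $\theta$ lies in the convex hull of finitely many points $\mu(h_j)$. Divide $U$ into $n$ equal parts, and write the mean of $\theta$ on each part as a convex combination of these points. Let $\zeta_n$ take the values $h_j$ on the corresponding fractions of that part. Smoothing and cutting off on a set of measure $1/n$ proves the claim.

\emph{Step 3: density.} Let $\mathcal F(\gamma)$ be the list of the classes of all $M_{ik}(\gamma)$ and $N_{ik}(\gamma)$, except $M_{01}(\gamma)$. It takes values in a finite-dimensional product $\mathcal Y$ of the spaces $\Sym^kE/\mathcal Z_k$. We claim that $\mathcal F(C_c^\infty(U,E))$ is dense in $\mathcal Y$. Fix a target in $\mathcal Y$.

For compactly supported $\gamma$ we have $M_{i1}(\gamma)=-\int(r^i)'\gamma$. The functions $\ell^i$, $0\le i\le J$, and $(r^i)'$, $1\le i\le J$, are real analytic. As $\alpha\to0$ they have the distinct orders $\alpha^{i(1-1/\nu)}$ and $\alpha^{-1-i/\nu}$. So they are linearly independent on $U$, and a continuous $\theta$ can have any prescribed integrals against them. Step 2 therefore gives $\bar\gamma\in C_c^\infty(U,E)$ for which all $N_{ik}$, and all $M_{i1}$ with $i\ge1$, are as close to the target as we wish.

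The functions $r^i$ are also linearly independent on $U$. Choose a new $\theta$ with first component $\bar\gamma'$, such that $\int r^i\theta_k$ is the target value of $M_{ik}$ for all $i$ and all $k\ge2$. Take $\zeta_n$ from Step 2. Since $\int\zeta_n\to\int\bar\gamma'=0$, we may subtract a vanishing multiple of a fixed bump function and assume $\int\zeta_n=0$. The primitives $\gamma_n\in C_c^\infty(U,E)$ of $\zeta_n$ converge uniformly to $\bar\gamma$. Thus $N_{ik}(\gamma_n)\to N_{ik}(\bar\gamma)$ and $M_{i1}(\gamma_n)\to M_{i1}(\bar\gamma)$, while the classes of $M_{ik}(\gamma_n)$, $k\ge2$, converge to the target.

\emph{Step 4: surjectivity.} The map $\mathcal F$ is additive over curves with disjoint supports. Let $d=\dim\mathcal Y$, and take disjoint intervals $U_0,\dots,U_d$ as above. For $j=1,\dots,d$ we choose $\gamma_j\in C_c^\infty(U_j,E)$ and $s_j\in\R$ so that the vectors $y_j=\frac{d}{ds}\mathcal F(s\gamma_j)|_{s=s_j}$ are linearly independent. To do so, take a nonzero linear form $\lambda$ that annihilates $y_1,\dots,y_{j-1}$. Step 3 gives $\gamma_j$ with $\lambda\mathcal F(\gamma_j)\ne0$, and then $s\mapsto\lambda\mathcal F(s\gamma_j)$ has a nonzero derivative somewhere.

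By the inverse function theorem, the values of $\mathcal F$ on curves supported in $U_1\cup\dots\cup U_d$ include a nonempty open set. Its values on curves supported in $U_0$ are dense. The sum of these two sets is $\mathcal Y$.

Finally, take a smooth $\gamma_0$ that vanishes on $(0,1/4]$, equals $M_{01}^*$ near $1/2$, and whose derivative is a nonconstant function at some point. Add a curve compactly supported in $(0,1/4)$ that corrects $\mathcal F(\gamma_0)$ to the required value. This leaves $M_{01}=M_{01}^*$ unchanged.
\end{proof}

\subsection{From quantiles to a density}

The hypothesis of the next lemma is a finite part of the moment conditions for the Radon transform (Helgason, 1999). It makes the perturbation of the density decay faster than $g_0$.

\begin{lemma}\label{lem:density}
Let $\gamma$ be as in Lemma \ref{lem:curve} and $Q_\alpha^\tau$ as in \eqref{eq:quantiles}. Suppose that, for every $\tau$ and every even $j\le J$, the function
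\[
a_j(u)=2\int_0^{1/2}\bigl(Q_\alpha^\tau(u)^j-r(\alpha)^j\bigr)\,d\alpha
\]
is the restriction to $\Sph$ of a homogeneous polynomial of degree $j$. Then, for small $\tau$, the $Q_\alpha^\tau$ are the quantiles of a distribution $P_\tau$ that satisfies Theorem \ref{thm:exact}(i).
\end{lemma}

\begin{proof}
The curve $\gamma'$ has compact support in $(0,1/2)$. So for small $\tau$, the function $\alpha\mapsto Q_\alpha^\tau(u)$ has a negative derivative and defines an even density $t\mapsto\bar g_\tau(u,t)$. The difference $\bar g_\tau-\bar g_0$ is smooth in $(u,t)$, even in $u$, and supported in a fixed bounded set of $t$. Each of its derivatives is $O(\tau)$, and its $j$th moment is $a_j(u)$ for even $j$. Define an even function on $\R^m$ by
\[
\delta(\rho u)=\int\cos(\rho t)\bigl(\bar g_\tau(u,t)-\bar g_0(t)\bigr)\,dt,\qquad\rho\ge0,\ u\in\Sph.
\]
Away from the origin $\delta$ is smooth, and it decays rapidly with all its derivatives. Near the origin,
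\[
\delta(\rho u)=\sum_{j\le J,\ j\text{ even}}\frac{(-1)^{j/2}}{j!}a_j(u)\rho^j+\rho^{J+1}b(\rho,u),
\]
where $b$ is smooth with derivatives $O(\tau)$. By hypothesis, the sum is a polynomial in $w=\rho u$. The derivatives of the last term with respect to $w$, up to order $J$, are $O(\tau\rho)$. Thus $\delta\in C^J(\R^m)$, and its derivatives up to order $J$ are $O(\tau(1+\norm w)^{-n})$ for every $n$.

Write $\langle x\rangle=(1+\norm x^2)^{1/2}$. The inverse Fourier transform $\check\delta$ is real, even and smooth, and each of its derivatives is $O(\tau\langle x\rangle^{-J})$. Put $g_\tau=g_0+\check\delta$. Since $J\ge m+\nu+4$, the function $g_\tau/g_0-1$ and its first two derivatives are $O(\tau\langle x\rangle^{-4})$. Hence $g_\tau>0$, and $\int g_\tau=1$ because $\delta(0)=0$. Restricting its Fourier transform to lines shows that its marginals are $\bar g_\tau(u,\cdot)$.

Up to a constant factor, $g_\tau^{-1/(m+\nu)}$ is $\langle x\rangle$ plus a function with Hessian $O(\tau\langle x\rangle^{-3})$. The Hessian of $\langle x\rangle$ is at least $\langle x\rangle^{-3}I$, so the sum is convex. Next, $r$ is bounded away from zero on the support of $\gamma'$. So $D^2Q_\alpha^\tau$ is positive definite for small $\tau$, and the quantiles are convex.

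Finally, the functions $Q_\alpha$ of a centered elliptical distribution are proportional to one another. Here $Q_\alpha^\tau$ is a positive constant for small $\alpha$ and is nonconstant for some other $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By Lemma \ref{lem:tensor}, for $1\le q\le m-1$ choose $M_{0q}^*,N_{0q}^*\in\Sym^q\mathcal E$ with
\[
V_S(M_{0q}^*)=f_q^H(S),\qquad2(q+1)V_S(N_{0q}^*)=f_q^\Delta(S),
\]
and with $\omega(M_{02}^*)=u^\top Au/2$ and $\omega(M_{0q}^*)=0$ for $q\ge3$. If $m=2$, put $M_{02}^*=(u^\top Au/2)\odot1$. Set all other $M_{ik}^*$ and $N_{ik}^*$ to zero. Apply Lemma \ref{lem:nash} to the finitely many functions involved, together with a nonconstant function. Then take $\gamma$ from Lemma \ref{lem:curve}.

For even $j\le J$,
\[
a_j=2\sum_{k=1}^j\binom jk\tau^k\,\omega(M_{j-k,k}(\gamma)).
\]
This is constant for $j\ne2$, and is a constant plus $\tau^2u^\top Au$ for $j=2$. Constants are restrictions of multiples of $\norm x^j$, so Lemma \ref{lem:density} gives $P_\tau$ and (i). The formula for $a_2$ gives (iii). By Lemma \ref{lem:formula}, up to terms that do not depend on $S$,
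\begin{align*}
\phi_q^H(S,P_\tau)&=\sum_{k=1}^q\binom qk\tau^kV_S\bigl(M_{q-k,k}(\gamma)\odot1^{\odot(q-k)}\bigr),\\
\phi_q^\Delta(S,P_\tau)&=2(q+1)\sum_{k=1}^q\binom qk\tau^kV_S\bigl(N_{q-k,k}(\gamma)\odot1^{\odot(q-k)}\bigr).
\end{align*}
The tensors with $k<q$ are null. The term $k=q$ is $\tau^qf_q^L(S)$ plus a constant. This proves (ii).
\end{proof}

\section{Density of halfspace profiles}
\label{sm:dense}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
The case $q=1$ follows from Theorem \ref{thm:exact} and (C1), so let $q\ge2$. Let $\mathcal D$ be the class of distributions with a smooth density bounded by a multiple of $g_0$. It is closed under finite mixtures and invertible linear maps. For $P\in\mathcal D$ and $y\in S$ define
\[
d^+(y,P_S)=\inf\{P(H_{u,\langle u,y\rangle}):u\in S\cap\Sph,\ \langle u,y\rangle\ge0\},
\]
and put $\psi_P(S)=\int_Sd^+(y,P_S)\,dy$. The integrand is jointly continuous for $y\ne0$ and at most $\mathbb P(\norm X\ge\norm y)$, so $\psi_P$ is continuous. Let $\mathcal C\subset C(\Gr_q)$ be the closed convex cone generated by the functions $\psi_P$ and the real constants. By Step 1 below, it suffices to show that $\mathcal C=C(\Gr_q)$.

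\emph{Step 1: each sum $\sum_{i=1}^nw_i\psi_{P_i}$ with $w_i>0$ is a uniform limit of halfspace profiles from $\mathcal D$.} Write $P^{[s]}$ for the law of $sX$. For large $R$ put
\[
P^R=w_0P_0^{[1/R]}+\sum_{i=1}^nw_iR^{-iq}P_i^{[R^i]},
\]
where $w_0\to1$ makes the total mass one. A halfspace containing the origin has mass at least $w_0/2>1-w_0$. Hence
\[
d_H(y,P_S^R)\ge\sum_{i\ge1}w_iR^{-iq}d^+(R^{-i}y,(P_i)_S),
\]
and so $\phi_q^H(\cdot,P^R)\ge\sum w_i\psi_{P_i}$.

For the reverse bound fix $\delta\in(0,1)$, and consider the annuli $\delta R^i\le\norm y\le R^i/\delta$. Outside them, bound the depth by $P^R(\norm x\ge\norm y)$. The resulting integral is at most
\[
O(R^{-q})+\sum_{i\ge1}w_i\int_{\{z\in\R^q:\norm z\notin[\delta,1/\delta]\}}P_i(\norm x\ge\norm z)\,dz,
\]
and the sum tends to zero with $\delta$.

In the $i$th annulus write $y=R^iz$. Take a direction $u$ optimal for $d^+(z,(P_i)_S)$, and replace it by the direction of $u+\eta z/\norm z$. By uniform continuity, a small $\eta=\eta(\delta)$ changes the $P_i$-mass of the halfspace by at most $\delta^{q+1}$. The corresponding halfspace through $y$ is at distance at least $\eta\delta R^i/2$ from the origin. A component $j<i$ of $P^R$ gives it mass $O(R^{-jq-(i-j)\nu})$, and a component $j>i$ gives it mass $O(R^{-jq})$. Both are $o(R^{-iq})$, since $\nu>q$. So the annulus contributes at most $w_i\psi_{P_i}(S)+O(\delta)+o(1)$, uniformly in $S$. Let $R\to\infty$ and then $\delta\to0$.

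\emph{Step 2: $\mathcal C$ is a linear space.} The cone is invariant under rotations. Let $\psi\in\mathcal C$, and let $0\le w\le1$ be a nonzero continuous function on $SO(m)$. The Haar average of $\psi$ over rotations is constant, and $\int(1-w(O))\psi(O\,\cdot)\,dO\in\mathcal C$. Hence $-\int w(O)\psi(O\,\cdot)\,dO/\int w\in\mathcal C$. Shrinking the support of $w$ to the identity gives $-\psi\in\mathcal C$.

\emph{Step 3: $\mathcal C$ contains nonzero functions supported arbitrarily close to $S_0=\spn(e_1,\dots,e_q)$.} Let $0<\eta<0.09$. For $j\le q$ take an odd smooth $\chi_j:\Sph\to[-1,1]$, supported within distance $\eta$ of $\pm e_j$, nonnegative on the cap about $e_j$, and with $\chi_j(e_j)=1$. Let $\kappa$ be a real even Schwartz function with $\kappa(0)=1$ and $\hat\kappa\in C_c^\infty(\R\setminus\{0\})$. The function $\rho u\mapsto\chi_j(u)\widehat{\kappa'}(\rho)$ is the Fourier transform of a real Schwartz function $n_j$ on $\R^m$. Its integral is zero and its marginals are $\chi_j(u)\kappa'(t)$.

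Put $b=\bar g_0(0)$. For $I\subset\{1,\dots,q\}$ and small $\tau>0$, let $P_I\in\mathcal D$ have density $g_0+\tau b\sum_{j\in I}n_j$. Then
\begin{equation}\label{eq:masses}
P_I(H_{u,t})=\bar F(t)-\tau b\,\kappa(t)\sum_{j\in I}\chi_j(u).
\end{equation}
Let $\psi=\sum_I(-1)^{|I|}\psi_{P_I}\in\mathcal C$. If $S$ misses the support of some $\chi_j$, the terms cancel in pairs. So $\psi$ is supported near $S_0$ when $\eta$ is small. It remains to show that $\psi(S_0)\ne0$.

Let $y\in S_0$. Since $q\ge2$, some $j\le q$ has $|y_j|\le\norm y/\sqrt2$, and then $\langle u,y\rangle\le0.8\norm y$ on the support of $\chi_j$. For $t\ge0$, the mass in \eqref{eq:masses} is $\bar F(t)(1+O(\tau))$. Also $\bar F(0.8s)/\bar F(s)\ge1+c\min(s,1)$ for some $c>0$. So there is $C$, independent of $\eta$, such that for $\norm y\ge C\tau$ the direction $y/\norm y$ gives a smaller mass than every admissible direction in the support of $\chi_j$. For such $y$, the alternating sum of the values $d^+(y,(P_I)_{S_0})$ cancels in pairs.

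For $y=\tau z$ with $\norm z\le C$, \eqref{eq:masses} gives $d^+(y,(P_I)_{S_0})=\frac12-\tau b\,m_I(z)+O(\tau^2)$, where
\[
m_I(z)=\max\Bigl\{\langle u,z\rangle+\sum_{j\in I}\chi_j(u):u\in S_0\cap\Sph,\ \langle u,z\rangle\ge0\Bigr\}.
\]
Therefore
\begin{equation}\label{eq:bump}
\lim_{\tau\to0}\frac{\psi(S_0)}{b\,\tau^{q+1}}=\int_{\norm z\le C}\sum_I(-1)^{|I|+1}m_I(z)\,dz.
\end{equation}
Put $s_j(z)=\mathbf 1\{z_j>0\}(1+z_j-\norm z)_+$. If no coordinate of $z$ is zero, then $m_I(z)\to\norm z+\max_{j\in I}s_j(z)$ boundedly as $\eta\to0$, the empty maximum being zero. By inclusion and exclusion, the right side of \eqref{eq:bump} tends to $\int_{\norm z\le C}\min_js_j(z)\,dz>0$. Choose $\eta$ small and then $\tau$ small.

\emph{Step 4: conclusion.} For a $q\times p$ matrix $\Theta$, let $S_\Theta$ be the row space of $(I_q,\Theta)$, and put $D(\Theta)=\det(I_q+\Theta\Theta^\top)^{1/2}\ge1$. These subspaces form a dense open chart around $S_0$. Write $X=(Y,Z)\in\R^q\times\R^p$. Since $d^+$ is invariant under invertible linear maps, $D(\Theta)\psi_P(S_\Theta)$ is the integral of $d^+$ for the law of $Y+\Theta Z$. Replacing $X$ by $(Y+\Theta_0Z,Z)$ translates this function of $\Theta$ by $\Theta_0$.

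Let $\Psi(\Theta)=D(\Theta)\psi(S_\Theta)$, which is nonzero and compactly supported. For each $\Theta_0$, the space $\mathcal C$ contains the function that equals $\Psi(\Theta+\Theta_0)/D(\Theta)$ on the chart and, by continuity, zero elsewhere.

Let $\lambda$ be a finite signed measure that annihilates $\mathcal C$, and let $\tilde\lambda=\lambda/D$ on the chart. Then $\int\Psi(\Theta+\Theta_0)\,d\tilde\lambda(\Theta)=0$ for all $\Theta_0$. The Fourier transform of $\Psi$ is real analytic and not identically zero, and that of $\tilde\lambda$ is continuous. Hence $\tilde\lambda=0$. The rotations of the chart cover $\Gr_q$, so $\lambda=0$. By the Hahn--Banach theorem, $\mathcal C=C(\Gr_q)$.
\end{proof}

\section{Sample central subspaces}
\label{sm:sample}

The volume of $\{y\in\R^q:\langle u,y\rangle\le h(u)\text{ for all unit }u\}$ is continuous in $h$ for the supremum norm. Indeed, as $\varepsilon\downarrow0$, the sets defined by $h+\varepsilon$ decrease to this set, and those defined by $h-\varepsilon$ increase to its interior. Empirical quantiles are continuous in $u$. So the empirical halfspace profile is continuous and attains its minimum.

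The proof below uses the usual linearization of the halfspace depth process; compare Mass\'e (2004).

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Take a maximal coupling, so that $\mathbb P(X\ne X')\le C\tau$. It suffices to show that $\Pi_{\hat S_n}-\Pi_{\hat S_n'}\to0$ in probability along any sequence of pairs $(\tau,n)$ with $\tau\to0$. If $n$ stays bounded, the two samples coincide with probability tending to one. Passing to subsequences, we may thus assume $n\to\infty$.

Let $\mathbb G_n=\sqrt n(\hat P_n-P_\tau)$ and $\mathbb G_n'=\sqrt n(\hat P_n'-P_0)$. For $t\ge0$ put $\Gamma_n(t)=\sup_{u,\,s\ge t}|\mathbb G_n(H_{u,s})|$. Halfspaces form a VC class. For a class with a bounded uniform entropy integral, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). With the envelopes $\mathbf 1\{x\ne x'\}$, $1$ and $\mathbf 1\{\norm x\ge t\}$, this gives
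\begin{equation}\label{eq:maximal}
\begin{gathered}
\E\sup_H|\mathbb G_n(H)-\mathbb G_n'(H)|\le C\sqrt\tau,\qquad\E\sup_H|\mathbb G_n(H)|\le C,\\
\E\Gamma_n(t)\le C(1+t)^{-\nu/2}.
\end{gathered}
\end{equation}

For $y\in S\setminus\{0\}$ put $H_y=H_{y/\norm y,\norm y}$ and
\[
D_n(y,S)=\sqrt n\,\bigl(d_H(y,(\hat P_n)_S)-d_H(y,(P_\tau)_S)\bigr).
\]
Let $\hat H$ and $H^*$ be halfspaces attaining these two depths. Then $\mathbb G_n(\hat H)\le D_n(y,S)\le\mathbb G_n(H^*)$.

Fix $\delta\in(0,1)$. Both $\hat P_n$ and $P_\tau$ converge to $P_0$ uniformly over halfspaces, the first in probability. Under $P_0$ the unique optimal halfspace is $H_y$. So the normals of $\hat H$ and $H^*$ converge to $y/\norm y$, uniformly in $S$ and in $\delta\le\norm y\le1/\delta$. By \eqref{eq:maximal} and the asymptotic equicontinuity of $\mathbb G_n'$, we have $D_n(y,S)-\mathbb G_n'(H_y)\to0$ in probability, uniformly on that set.

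The region $\norm y<\delta$ contributes $O_P(\delta^q)$ to the integral of $D_n$. For $\norm y\ge1$ and small $\tau$, we have $P_\tau(H_{u,\norm y/2})>P_\tau(H_y)$ for all $u$. Hence $H^*$ is at distance at least $\norm y/2$ from the origin. Moreover, $\hat H$ contains a halfspace at least that far away whose $P_\tau$-mass is at least $d_H(y,(P_\tau)_S)$. Thus $|D_n(y,S)|\le\Gamma_n(\norm y/2)$. By \eqref{eq:maximal}, the expectation of this bound is integrable over $\R^q$, uniformly in $n$, because $\nu/2>q$. The same bounds hold for the sample from $P_0$.

The population profile is the constant $c_q^H(\tau)$. Letting $\delta\to0$, we obtain
\[
\sup_{S\in\Gr_q}\Bigl|\sqrt n\bigl(\phi_q^H(S,\hat P_n)-c_q^H(\tau)\bigr)-W_n(S)\Bigr|\to0
\]
in probability, where $W_n(S)=\int_S\mathbb G_n'(H_y)\,dy$. The same holds for $\hat P_n'$, centered at the constant profile of $P_0$. So both $\hat S_n$ and $\hat S_n'$ minimize $W_n$ up to $o_P(1)$.

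Up to the origin, the set $\{y\in S:x\in H_y\}$ is the ball with diameter $[0,\Pi_Sx]$. Hence $W_n(S)$ is a fixed positive multiple of $\mathbb G_n'(\norm{\Pi_S\,\cdot}^q)$. These functions are Lipschitz in $\Pi_S$ with a square integrable constant. So $W_n$ converges in law in $C(\Gr_q)$ to a centered Gaussian process $W$.

For $S\ne S'$ the function $\norm{\Pi_Sx}^q-\norm{\Pi_{S'}x}^q$ is not constant, so $W(S)-W(S')$ has positive variance. A continuous Gaussian process on a compact metric space with this property has almost surely a unique minimizer $S^*$ (Kim and Pollard, 1990, Lemma 2.6). The argmax theorem, applied to $-W_n(S)-W_n(S')$ on $\Gr_q\times\Gr_q$, shows that $(\hat S_n,\hat S_n')$ converges in law to $(S^*,S^*)$. This proves the claim.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.
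\item Alesker, S. and Bernstein, J. (2004). Range characterization of the cosine transform on higher Grassmannians. \emph{Adv. Math.} 184, 367--379.
\item Bobkov, S. G. (2010). Convex bodies and norms associated to convex measures. \emph{Probab. Theory Related Fields} 147, 303--332.
\item Faifman, D. (2022). Quasianalyticity, uncertainty, and integral transforms on higher grassmannians. arXiv:2201.11734.
\item Francisci, G. and Agostinelli, C. (2026). Central subspace data depth. arXiv:2601.14947.
\item Goodey, P. and Howard, R. (1990). Processes of flats induced by higher-dimensional processes. \emph{Adv. Math.} 80, 92--109.
\item Helgason, S. (1999). \emph{The Radon Transform}, 2nd ed. Birkh\"auser.
\item Howard, R. and Hug, D. (2006). Nakajima's problem: convex bodies of constant width and constant brightness. arXiv:math/0601499.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
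\item Knoerr, J. (2023). Smooth valuations on convex bodies and finite linear combinations of mixed volumes. arXiv:2312.08183.
\item Liu, R. Y. (1990). On a notion of data depth based on random simplices. \emph{Ann. Statist.} 18, 405--414.
\item Mass\'e, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. \emph{Bernoulli} 10, 397--419.
\item Meyer, M. and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. \emph{Geom. Dedicata} 37, 327--337.
\item Mosler, K. (2002). \emph{Multivariate Dispersion, Central Regions and Depth: The Lift Zonoid Approach}. Springer.
\item Nash, J. (1956). The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.} 63, 20--63.
\item Romanazzi, M. (2009). Data depth, random simplices and multivariate dispersion. \emph{Statist. Probab. Lett.} 79, 1473--1479.
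\item Ryabogin, D. (2022). A negative answer to Ulam's Problem 19 from the Scottish Book. \emph{Ann. of Math.} 195, 1111--1150.
\item Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.
\item Tukey, J. W. (1975). Mathematics and the picturing of data. \emph{Proc. International Congress of Mathematicians}, vol. 2, 523--531.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vitale, R. A. (1991). Expected absolute random determinants and zonoids. \emph{Ann. Appl. Probab.} 1, 293--300.
\end{list}

\end{document}
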